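\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\title{Edge importance without eigenvector assumptions: sharp error terms and an Erd\H{o}s--R\'enyi threshold for stochastic shielding on symmetric random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\T}{^\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fo}{F_{\mathrm{obs}}}
\newcommand{\Fh}{F_{\mathrm{hid}}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Stochastic shielding simplifies a random process on a graph by removing the noise from those transitions that leave a chosen measurement unchanged. Schmidt and Thomas estimated the error caused by each edge of a dense symmetric random graph, for binary measurements and under unproved hypotheses on the Laplacian eigenvectors. We prove a nonasymptotic estimate that needs no such hypotheses. It applies to every bounded measurement and every symmetric ensemble with finite mean rates that is invariant under relabeling of the nodes. For the \ER\ graph $\mathcal G(n,p)$ it gives the formula they conjectured for graded measurements, with error at most $4(1-p)/(np)^2$. We also compute the next term, which shows that this order is exact. We then ask when shielding is the optimal reduction on a single \ER\ graph with $s\le n/2$ conducting nodes and $np\to\infty$. There is a sharp threshold at $np=c_*\log s$, where $c_*$ solves an explicit variational problem depending on the limits of $\log s/\log n$ and $s/n$. We have $c_*=1/2$ if $s\le\sqrt n$. If $s=n^{1-o(1)}$, the threshold lies strictly above that for connectivity.
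\end{abstract}

\section{Introduction}

Markov models of ion channels, and of many other biological systems, attach a separate source of noise to each transition of a state graph. An experiment usually reports just one function of the state, such as a conductance. It is therefore natural to ask which noise sources matter for that function. Call an edge \emph{observable} if crossing it changes the measurement, and \emph{hidden} otherwise. The \emph{stochastic shielding approximation} of Schmandt and Gal\'an \cite{SG} keeps the mean flux along all edges, but keeps fluctuations only along the observable ones.

In \cite{ST}, Schmidt and Thomas showed that in the Gaussian regime the mean squared error of such a reduction is a sum of \emph{edge importances} $R_k$ over the neglected edges. Their main result \cite[Theorem 2]{ST} concerns symmetric graphs on $n$ nodes with independent, identically distributed weights of mean $\mu$, and a binary measurement vector $M$. For an edge $k$ with stoichiometry vector $\zeta_k$ and noise amplitude $\sigma_k$, it states that
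\begin{equation}\label{eq:ST}
E[R_k\mid M]=\frac{\sigma_k^2|M\T\zeta_k|}{2n\mu}+O(n^{-q})\quad\text{for some }q>1.
\end{equation}
This is conditional on hypotheses (A1--A5) about the joint law of the Laplacian eigenvalues and eigenvectors, and the proof takes the number of ones in $M$ to be bounded. For the \ER\ ensemble, simulations of eigenvector moments led the authors to $q\approx5/3$. They also conjectured that for graded $M$ the same formula holds with $(M\T\zeta_k)^2$ in the numerator. Later work extended edge importance to discrete population models and chains with separated time scales \cite{SGT}, and to spiking neurons \cite{PT1,PT2}. We know of no later improvement of Equation \ref{eq:ST}.

Our main result, Theorem \ref{thm:main}, removes the eigenvector hypotheses and allows any $M\in[0,1]^n$. It gives an explicit error bound for every symmetric ensemble with finite mean weights that is invariant under relabeling. For $\mathcal G(n,p)$ with fixed $p\in(0,1)$, it proves the graded conjecture with $q=2$ and shows that no larger $q$ is possible. The first two terms of the expansion remain valid when $np\to\infty$ arbitrarily slowly. Corollary \ref{cor:fixed} gives $q=2$ for any fixed weight law of finite variance, provided that the expectation in question is finite.

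An estimate for a typical edge does not decide whether shielding is optimal. For that, \emph{every} observable edge must be more important than \emph{every} hidden edge. Our second result, Theorem \ref{thm:threshold}, locates the sharp threshold for this event in $\mathcal G(n,p)$ with $np\to\infty$, for binary measurements with any number of conducting nodes.

Two ideas from electrical network theory guide the proofs. The first is the trace identity behind Foster's theorem \cite{Foster}, which lets us eliminate eigenvectors by summing over edges. The second is that effective resistances in a well connected graph are governed by the degrees of the endpoints \cite{LRH,OS,Syl}. We prove an analogue of this for edge importance, in which the measurement values at neighboring nodes can also enter.

We state the results in \S\ref{sec:model}, prove the main theorem in \S\ref{sec:ensemble}, and prove the threshold in \S\ref{sec:ER}. Limitations are discussed in \S\ref{sec:discussion}. The lemmas are proved in Appendix \ref{app}.

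\section{Model}\label{sec:model}

\subsection{Ornstein--Uhlenbeck Process and Edge Importance}

Consider $n$ nodes with symmetric weights $a_{xy}=a_{yx}\ge0$ and $a_{xx}=0$. For a pair $k=\{x,y\}$ write $a_k=a_{xy}$ and $\zeta_k=e_x-e_y$; the orientation is immaterial. The edge set $\mathcal E$ consists of the pairs with $a_k>0$. Let $A=(a_{xy})$, let $D$ be the diagonal matrix of the degrees $d_x=\sum_ya_{xy}$, and put
\[
H=D-A=\sum_{k\in\mathcal E}a_k\zeta_k\zeta_k\T .
\]
The eigenvalues of $H$ are $0=\lambda_1\le\dots\le\lambda_n$, and the Laplacian of \cite{ST} is $L=-H$. We write $|\cdot|$ for the Euclidean norm, and $\|f\|^2=\int_0^\infty|f(t)|^2dt$ for a scalar or vector function of time. We put $u_a(t)=e^{-at}$ and denote convolution on $[0,\infty)$ by $*$.

The process satisfies $dX=-HX\,dt+B\,dW$, where each direction of an edge $k$ contributes a column $\pm\sigma_k\zeta_k$ to $B$. Deleting that column, with the same initial condition, changes $M\T X(t)$ by $\mp\sigma_k\int_0^tM\T e^{-(t-t')H}\zeta_k\,dW_k(t')$. By It\^o's isometry, the limiting variance of this change is
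\begin{equation}\label{eq:rk}
R_k=\sigma_k^2r_k,\qquad r_k=\|M\T h^k\|^2,\qquad h^k(t)=e^{-tH}\zeta_k .
\end{equation}
This is the edge importance of \cite[Lemma 1]{ST}. It is finite even if the graph is disconnected, because $\zeta_k\perp\ker H$ for $k\in\mathcal E$. Let $m$ be the vector obtained from $M$ by subtracting the average of its entries. Let $\Omega_k=\zeta_k\T H^+\zeta_k$ be the effective resistance across $k$, where $H^+$ is the pseudoinverse. We will use three standard identities.

\begin{lemma}\label{lem:sum}
For any symmetric weighted graph:
\begin{enumerate}
\item[A.] $\sum_{k\in\mathcal E}a_k\zeta_k\T F(H)\zeta_k=\sum_{\lambda_i>0}\lambda_iF(\lambda_i)$ for every function $F$. In particular, $\sum_{k\in\mathcal E}a_k\Omega_k\le n-1$.
\item[B.] $\sum_{k\in\mathcal E}a_kr_k\le|m|^2/2$.
\item[C.] For $k\in\mathcal E$ we have $\sum_zh^k_z=0$ and $\sum_z\|h^k_z\|^2=\Omega_k/2\le1/(2a_k)$.
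\end{enumerate}
\end{lemma}

\subsection{Expected Edge Importance}

Call a random symmetric weighted graph \emph{exchangeable} if its law is invariant under permutations of the nodes and $\mu=E[a_k]\in(0,\infty)$. Put
\[
d=n\mu,\qquad
\varepsilon=\frac1{n-1}\,E\sum_{i=2}^n\frac{(\lambda_i-d)^2}{d(\lambda_i+d)} .
\]
For a fixed pair $k$, define $E^*[Z]=E[a_kZ;\,a_k>0]/\mu$. For unweighted graphs, $E^*$ is expectation given that $k$ is an edge. In the population model underlying \cite{SG,ST}, $\sigma_k^2$ is proportional to $a_k$, so that $E[R_k]=E[\sigma_k^2]\,E^*[r_k]$. Throughout, $M$ is deterministic or, equivalently, independent of the graph and conditioned upon.

\begin{theorem}\label{thm:main}
Consider an exchangeable ensemble on $n\ge4$ nodes, a vector $M\in[0,1]^n$ and a pair $k=\{x,y\}$.
\begin{enumerate}
\item[A.] We have
\[
\left|E^*[r_k]-\frac{(M\T\zeta_k)^2}{2d}\right|\le\frac{2\varepsilon}d,
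\qquad
E^*\left[\left(\sqrt{r_k}-\frac{|M\T\zeta_k|}{\sqrt{2d}}\right)^2\right]\le\frac{2\varepsilon}d .
\]
If the weights are independent with finite variance $v$, then $\varepsilon\le2\delta$, where $\delta=v/(n\mu^2)$.
\item[B.] Suppose that the weights are independent and $d\ge1$. Suppose also that they either take values in $[0,1]$, with a law that may depend on $n$, or have a fixed law with finite fourth moment. Then
\begin{equation}\label{eq:second}
E^*[r_k]=\frac1{2d}\left[(1-\delta)(M\T\zeta_k)^2+\delta V_k+O(\delta d^{-1/2})\right],
\end{equation}
where
\[
V_k=\frac1{2n}\sum_{z=1}^n\left[(M_x-M_z)^2+(M_y-M_z)^2\right].
\]
The implied constant is absolute in the first case, and depends only on the law in the second.
\end{enumerate}
\end{theorem}

For $\mathcal G(n,p)$ we have $d=np$ and $\delta=(1-p)/d$, so the bounds in part A are at most $4(1-p)/(np)^2$. If $M$ is binary with $s$ ones, part B gives
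\begin{equation}\label{eq:binary}
E[r_k\mid k\in\mathcal E]=O\!\left(\frac{1-p}{d^{5/2}}\right)+
\begin{cases}
\dfrac1{2d}-\dfrac{1-p}{4d^2},& M_x\ne M_y,\\[2ex]
\dfrac{1-p}{2d^2}\left(1-\dfrac sn\right),& M_x=M_y=1,\\[2ex]
\dfrac{1-p}{2d^2}\cdot\dfrac sn,& M_x=M_y=0.
\end{cases}
\end{equation}
The first line shows that $q=2$ is the best exponent in Equation \ref{eq:ST}, for every fixed $p\in(0,1)$ and every nonconstant binary $M$.

If the weights are not binary and $\sigma_k$ is held constant, Equation \ref{eq:ST} calls for an expectation without the factor $a_k$. The leading term and the order of the error are unchanged.

\begin{corollary}\label{cor:fixed}
Let the weights be independent, with a fixed law of mean $\mu>0$ and finite variance. Let $E'$ denote expectation given either that $a_k$ equals a fixed positive number, or that $a_k>0$. In the latter case, assume that for some graph size $n_0$ the expectation $E'[r_k]$ is finite for all $M$. Then, uniformly in $M\in[0,1]^n$,
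\[
E'[r_k]=\frac{(M\T\zeta_k)^2}{2n\mu}+O(n^{-2})\qquad\text{as }n\to\infty.
\]
The same holds if we also condition on the graph being connected.
\end{corollary}

The finiteness assumption is plainly necessary. By Lemma \ref{lem:sum}C it holds, for example, when $E'[1/a_k]<\infty$.

\subsection{Optimality of Stochastic Shielding}\label{ssec:opt}

Now take $\mathcal G(n,p)$ with unit weights, equal noise amplitudes and $d=np$. Let $M$ be the indicator of a set $S$ of $s$ conducting nodes, and call $M_x$ the \emph{label} of $x$. Replacing $M$ by $\one-M$ does not change $r_k$, so we may take $s\le n/2$. We assume that
\begin{equation}\label{eq:regime}
d\to\infty,\qquad 1\le s\le n/2,\qquad \frac{\log s}{\log n}\to\theta,\qquad \rho_n:=\frac sn\to\rho .
\end{equation}
Let $\mathcal O$ be the event that every observable edge has strictly larger importance than every hidden edge. Equivalently, shielding is the unique best reduction among those that neglect the same number of noise sources.

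To describe the threshold, put
\[
\psi(a)=a\log a-a+1,\qquad \kappa=\max\{0,\,2-1/\theta\},\qquad c_0=\max\{1/2,\,\kappa\},
\]
with $\psi(0)=1$, and $\kappa=0$ if $\theta=0$. For $c>c_0$ we define two functions. They represent the smallest observable value and the largest hidden value of $d\,r_k$ when $d=c\log s$.

If $\rho=0$, let
\begin{equation}\label{eq:F0}
\Fo(c)=\min_{\psi(a)\le1/c}\frac1{2a},\qquad
\Fh(c)=\max_{\psi(a)+\psi(b)\le\kappa/c}\frac{(a-b)^2}{2ab(a+b)} .
\end{equation}
The two objectives are $\|u_a\|^2$ and $\|u_a-u_b\|^2$.

If $\rho>0$, then $\theta=\kappa=c_0=1$. For a \emph{profile} $\xi=(\alpha,\beta)\in[0,\infty)^2$, let
\begin{align*}
I(\xi)&=\rho\,\psi\Big(\frac\alpha\rho\Big)+(1-\rho)\,\psi\Big(\frac\beta{1-\rho}\Big),\\
\phi^i_\xi&=(i-\rho)\,u_{\alpha+\beta}+\big((1-\rho)\alpha-\rho\beta\big)\,u_{\alpha+\beta}*u_1\qquad(i=0,1),
\end{align*}
and let
\begin{equation}\label{eq:F1}
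\Fo(c)=\min_{I(\xi)+I(\xi')\le1/c}\|\phi^1_\xi-\phi^0_{\xi'}\|^2,\qquad
\Fh(c)=\max_{i=0,1}\ \max_{I(\xi)+I(\xi')\le1/c}\|\phi^i_\xi-\phi^i_{\xi'}\|^2 .
\end{equation}
In both cases, set
\[
c_*=c_*(\theta,\rho)=\inf\{c>c_0:\ \Fh(c)<\Fo(c)\}.
\]

\begin{theorem}\label{thm:threshold}
Under the assumptions in Equation \ref{eq:regime}, and reading $d/\log 1$ as $\infty$,
\[
P(\mathcal O)\to
\begin{cases}
1&\text{if }\liminf d/\log s>c_*,\\
0&\text{if }\limsup d/\log s<c_*.
\end{cases}
\]
The constant $c_*$ is finite. It equals $1/2$ if $\theta\le1/2$, and it exceeds $1$ if $\theta=1$.
\end{theorem}

For a bounded number of conducting nodes, any diverging mean degree therefore suffices. When $s=n^{1-o(1)}$, on the other hand, optimality still fails in part of the connected regime. For instance, take $\theta=1$, $\rho=0$ and $c=4$. The feasible points $(a,b)=(0.42,1.25)$ and $a=1.75$ in Equation \ref{eq:F0} give $\Fh(4)>0.39$ and $\Fo(4)<0.29$. Hence $c_*(1,0)\ge4$.

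\subsection{3-State Example}

The chain $1-2-3$ with unit rates and $M=e_3$, studied in \cite{SG,ST}, explains the constant $1/2$. On the hidden edge, $|M\T h^k|=(e^{-t}-e^{-3t})/2$. On the observable edge, $|M\T h^k|=(e^{-t}+e^{-3t})/2$. Equation \ref{eq:rk} gives the importances $1/24$ and $7/24$, in agreement with \cite{ST}.

If node 1 is attached to a large graph with few conducting nodes, the hidden edge keeps an importance of order one, while a typical observable edge has importance about $1/(2d)$. The expected number of such pendant chains in $\mathcal G(n,p)$ is of order $sd^2e^{-2d}$. They disappear at $d\approx\frac12\log s$.

\section{Analysis of Edge Importance for an Exchangeable Ensemble}\label{sec:ensemble}

\subsection{Consequences of Symmetry}

Fix $k=\{x,y\}$, and write $\zeta=\zeta_k$ and $\Delta=M\T\zeta$. For a function $\varphi$ of the eigenvalue, put $\langle\varphi\rangle=(n-1)^{-1}E\sum_{i\ge2}\varphi(\lambda_i)$. With $\ell=\lambda/d$ we have
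\[
\langle\ell\rangle=1,\qquad \varepsilon=\left\langle\frac{(\ell-1)^2}{\ell+1}\right\rangle,
\]
the first because $E\operatorname{tr}H=(n-1)d$.

We also need the variance bound for sampling without replacement. Let $b\in\mathbb R^N$ have zero sum, let $f_1,\dots,f_N$ lie in a Hilbert space, and let $\pi$ be a uniform permutation. We have $E[b_{\pi(1)}^2]=|b|^2/N$ and $E[b_{\pi(1)}b_{\pi(2)}]=-|b|^2/(N(N-1))$. Expanding the square gives
\begin{equation}\label{eq:perm}
E\Big\|\sum_zb_{\pi(z)}f_z\Big\|^2\le\frac{|b|^2}{N-1}\sum_z\|f_z\|^2 .
\end{equation}
The following lemma takes the place of the eigenvector hypotheses of \cite{ST}.

\begin{lemma}\label{lem:sym}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item[A.] If $F$ is nonnegative or bounded, then $E^*[\zeta\T F(H)\zeta]=(2/d)\langle\lambda F(\lambda)\rangle$, where $\lambda F(\lambda)$ is read as $0$ at $\lambda=0$.
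\item[B.] If $g(t)=f(t,H)\zeta$ for a deterministic function $f$, then $E^*\|M\T g\|^2\le2E^*\|g\|^2$. The same holds under any law that is invariant under permutations of the nodes other than $x,y$.
\item[C.] For independent weights of finite variance, $\langle(\ell-1)^2\rangle=2\delta$. Under the hypotheses of Theorem \ref{thm:main}B, $\langle(\ell-1)^4\rangle=O(\delta/d)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Main Theorem}

\emph{Part A.} Write $h^k=u_d\,\zeta+g$, so that $g(t)=(e^{-tH}-e^{-dt})\zeta$. For $\lambda>0$,
\begin{equation}\label{eq:scalar}
\lambda\|u_\lambda-u_d\|^2=\frac12-\frac{2\ell}{\ell+1}+\frac\ell2=\frac{(\ell-1)^2}{2(\ell+1)} .
\end{equation}
Lemma \ref{lem:sym}A gives $E^*\|g\|^2\le\varepsilon/d$, and Lemma \ref{lem:sym}B then gives
\begin{equation}\label{eq:Mg}
E^*\|M\T g\|^2\le2\varepsilon/d .
\end{equation}
Since $\sqrt{r_k}=\|\Delta u_d+M\T g\|$ and $\|u_d\|^2=1/(2d)$, the triangle inequality proves the second bound in part A.

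For the first bound, we expand the square:
\begin{equation}\label{eq:expand}
E^*[r_k]=\frac{\Delta^2}{2d}+2\Delta\,M\T w+E^*\|M\T g\|^2,
\qquad
w=E^*\Big[\Big((H+d)^{-1}-\frac1{2d}\Big)\zeta\Big].
\end{equation}
Exchanging $x$ and $y$ preserves $E^*$ and reverses $\zeta$, so it also reverses $w$. Hence $w$ is a multiple of $\zeta$, and $2\Delta\,M\T w=\Delta^2\,\zeta\T w$. By Lemma \ref{lem:sym}A and $\langle\ell\rangle=1$,
\[
\zeta\T w=\frac2d\left\langle\frac\ell{\ell+1}-\frac\ell2\right\rangle
=\frac1{2d}\left\langle1-\ell-\frac{(\ell-1)^2}{\ell+1}\right\rangle=-\frac\varepsilon{2d}.
\]
We obtain the exact identity
\begin{equation}\label{eq:exact}
E^*[r_k]=\frac{(1-\varepsilon)\Delta^2}{2d}+E^*\|M\T g\|^2 .
\end{equation}
By Equation \ref{eq:Mg}, the difference $E^*[r_k]-\Delta^2/(2d)$ lies in $[-\varepsilon/(2d),\,2\varepsilon/d]$. For independent weights, $\varepsilon\le\langle(\ell-1)^2\rangle=2\delta$.

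\medskip
\emph{Part B.} We evaluate the two terms of Equation \ref{eq:exact}. By Lemma \ref{lem:sym}C and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:epsdelta}
|\varepsilon-\delta|=\left|\left\langle\frac{(\ell-1)^3}{2(\ell+1)}\right\rangle\right|\le\frac12\langle|\ell-1|^3\rangle=O(\delta d^{-1/2}).
\end{equation}
Next write $g=g_1+g_2$, where $g_1(t)=-te^{-dt}(H-d)\zeta$. Direct integration gives, for $\lambda>0$,
\[
\lambda\int_0^\infty\big(e^{-\lambda t}-e^{-dt}+(\lambda-d)te^{-dt}\big)^2dt
=\frac{(\ell-1)^4(\ell+2)}{4(\ell+1)^2}\le\frac{(\ell-1)^4}2 .
\]
Lemma \ref{lem:sym} therefore yields $E^*\|M\T g_2\|^2=O(\delta/d^2)$. Combining this with Equation \ref{eq:Mg} and the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:g1}
E^*\|M\T g\|^2=E^*\|M\T g_1\|^2+O(\delta d^{-3/2}).
\end{equation}

Since $E[H]\zeta=d\zeta$, we have
\[
M\T(H-d)\zeta=2(a_k-\mu)\Delta+\sum_{z\ne x,y}\big[(a_{xz}-\mu)(M_x-M_z)-(a_{yz}-\mu)(M_y-M_z)\big].
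\]
Under $E^*$ the weights remain independent, and only the law of $a_k$ changes. The second moment of this expression is thus
\[
v(2nV_k-2\Delta^2)+4\Delta^2\Big(v+\frac{E(a_k-\mu)^3}\mu\Big)=2\delta d^2V_k+O(\delta d).
\]
Here we used $nv=\delta d^2$ and $v/\mu=\delta d$, together with $\mu=O(1)$ and $E|a_k-\mu|^3=O(v)$, which hold under either hypothesis. Because $\int_0^\infty t^2e^{-2dt}dt=1/(4d^3)$, it follows that
\[
E^*\|M\T g_1\|^2=\frac{\delta V_k}{2d}+O(\delta/d^2).
\]
Substituting this and Equations \ref{eq:epsdelta} and \ref{eq:g1} into Equation \ref{eq:exact} proves Equation \ref{eq:second}. \done

\subsection{Proof of Corollary \ref{cor:fixed}}

We may take $x,y$ among the first $n_0$ nodes, with $n_0=2$ when $a_k$ is fixed. Let $\Omega^0$ be the resistance across $k$ in the graph induced on those nodes. Applying the finiteness assumption to the coordinate vectors $M=e_z$ and using Lemma \ref{lem:sum}C, we get $E'[\Omega^0]<\infty$.

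Write $\Omega_k=1/(a_k+\Gamma)$, where $\Gamma$ is the effective conductance between $x$ and $y$ after $k$ is deleted. By Rayleigh monotonicity \cite[Chapter 2]{LP},
\[
\Omega_k\le\Omega^0,\qquad \Gamma\ge Z:=\tfrac12\sum_{z>n_0}\min\{a_{xz},a_{zy}\}.
\]
The variable $Z$ is independent of $\Omega^0$. For a small constant $b>0$, the probability that $Z<bn$ is exponentially small in $n$.

Let $a^*$ be independent of the graph, with the law that $a_k$ has under $E^*$. Its mean is finite, and Lemma \ref{lem:sym}A gives $E[1/(a^*+\Gamma)]=E^*[\Omega_k]\le2/d$. When $Z\ge bn$,
\[
\Omega_k\le\frac1\Gamma\le\frac1{a^*+\Gamma}+\frac{a^*}{(bn)^2}.
\]
Using $\Omega_k\le\Omega^0$ when $Z<bn$, we obtain $E'[\Omega_k]\le2/d+O(n^{-2})$.

Let $\nu$ be the spectral measure of $H/d$ at $\zeta/\sqrt2$, averaged under $E'$. It is a probability measure on $(0,\infty)$, and
\[
\int\ell\,d\nu=\frac{E'[d_x+d_y+2a_k]}{2d}=1+O(1/n),\qquad
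\int\ell^{-1}d\nu=\frac d2E'[\Omega_k]\le1+O(1/n).
\]
Adding these and subtracting 2 gives $\int(\ell-1)^2\ell^{-1}d\nu=O(1/n)$. Equation \ref{eq:expand} and the symmetry argument following it remain valid under $E'$, and now
\[
E'\|g\|^2=\frac1d\int\frac{(\ell-1)^2}{\ell(\ell+1)}\,d\nu,\qquad
\zeta\T w=\frac1{2d}\int\Big(1-\ell+\frac{(\ell-1)^2}{\ell+1}\Big)d\nu .
\]
Both are $O(n^{-2})$, so Lemma \ref{lem:sym}B proves the formula.

Finally, if the graph is disconnected, then some node has no path of length two to $x$ through a node beyond $n_0$. That event has exponentially small probability and is independent of $\Omega^0$. Since $r_k\le n\Omega^0/2$, conditioning on connectivity has an exponentially small effect. \done

\section{Application: The Threshold in the \ER\ Ensemble}\label{sec:ER}

We now assume Equation \ref{eq:regime}, and write ``whp'' for ``with probability tending to one''. The profile of a node $x$ is $\xi_x=(\alpha_x,\beta_x)$, where $d\alpha_x$ and $d\beta_x$ count its neighbors inside and outside $S$. By symmetry we may, whenever convenient, take $S$ to be a uniform random set of size $s$, independent of the graph.

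\subsection{Local Description of Edge Importance}

The first lemma gives the properties of $c_*$ asserted in Theorem \ref{thm:threshold}.

\begin{lemma}\label{lem:var}
The function $\Fh-\Fo$ is strictly decreasing on $(c_0,\infty)$. Moreover $\kappa<c_*<\infty$, and $c_*=1/2$ if $\kappa=0$.
\end{lemma}

The second expresses importance through the endpoints of the edge. Given $\eta\in(0,1)$, call a node \emph{low} if its degree is less than $\eta d$. Call it \emph{regular} if the ball of radius 3 around it induces a tree and contains at most one low node.

\begin{lemma}\label{lem:local}
\mbox{}
\begin{enumerate}
\item[A.] For every regular node $z$ and every edge $k$, we have $\|h^k_z-\zeta_k(z)u_{d_z}\|\le6/(\eta d)$.
\item[B.] If $\liminf d/\log s>c_0$, then whp, uniformly over all edges $k=\{x,y\}$,
\[
\sqrt{d\,r_k}=o(1)+
\begin{cases}
\|M_xu_{d_x/d}-M_yu_{d_y/d}\|,&\rho=0,\\[1ex]
\|\phi^{M_x}_{\xi_x}-\phi^{M_y}_{\xi_y}\|,&\rho>0.
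\end{cases}
\]
\end{enumerate}
\end{lemma}

The third determines which endpoints occur. A \emph{pattern} is an ordered path on two or three nodes, with prescribed labels and with conditions on the profiles of its nodes that force their degrees to be $O(d)$.

\begin{lemma}\label{lem:count}
\mbox{}
\begin{enumerate}
\item[A.] Let $c_0<c'<\liminf d/\log s$ and $\tau>0$. If $\rho>0$, then whp $I(\xi_x)+I(\xi_y)\le1/c'$ for all edges. If $\rho=0$, then whp $\psi(d_x/d)\le1/c'$ for all $x\in S$, and $\psi(d_x/d)+\psi(d_y/d)\le\kappa/c'+\tau$ for all edges within $S$.
\item[B.] Let $d=O(\log s)$, and suppose that the expected number of copies of a pattern is at least $s^\gamma$, for a fixed $\gamma>0$. Suppose that a given tuple of nodes, conditioned to be a copy, has a certain property with probability at least $1-\tau$. Then some copy has that property with probability at least $1-2\tau-o(1)$.
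\end{enumerate}
\end{lemma}

In proving Theorem \ref{thm:threshold} we may pass to a subsequence along which $d/\log s\to c\in[0,\infty]$.

\subsection{Proof of Theorem \ref{thm:threshold}: Above the Threshold}

Let $c>c_*$, and choose $c'\in(c_*,c)$. By Lemmas \ref{lem:local}B and \ref{lem:count}A, whp all observable edges satisfy $d\,r_k\ge\Fo(c')-o(1)$, and all hidden edges satisfy $d\,r_k\le\Fh(c')+o(1)$. When $\rho=0$, the second bound follows for edges within $S$ by letting $\tau\downarrow0$ and using compactness, while edges disjoint from $S$ have $d\,r_k=o(1)$. Lemma \ref{lem:var} gives $\Fh(c')<\Fo(c')$, so $\mathcal O$ holds whp.

\subsection{Proof of Theorem \ref{thm:threshold}: Below the Threshold}

Let $c<c_*$. Then $d=O(\log s)$ and $s\to\infty$. We begin with three observations.

First, the number of observable edges is binomial with mean $s(n-s)p\to\infty$, and $|m|^2=s(n-s)/n$. Lemma \ref{lem:sum}B shows that
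\begin{equation}\label{eq:typical}
\text{whp some observable edge has }d\,r_k\le\tfrac12+o(1).
\end{equation}

Second, since $d=O(\log n)$, Stirling's formula gives
\begin{equation}\label{eq:point}
P\big(\mathrm{Bin}(n',p)=j\big)=e^{-d(\bar a\psi(a/\bar a)+o(1))}
\quad\text{if } n'/n\to\bar a>0\text{ and } j/d\to a\ge0 .
\end{equation}

Third, take $S$ random, and condition on the graph and on the labels of a set $Z$ of at most three nodes. Let $\rho'=O(\rho_n)$ be the fraction of ones outside $Z$. For functions $f_z$ determined by the graph, Equation \ref{eq:perm} gives
\begin{equation}\label{eq:sample}
E\Big\|\sum_{z\notin Z}(M_z-\rho')f_z\Big\|^2\le2\rho'\sum_z\|f_z\|^2 .
\end{equation}
For an edge $k$, Lemma \ref{lem:sum}C shows that $\|\sum_{z\notin Z}h^k_z\|=\|\sum_{z\in Z}h^k_z\|=O(1)$. Hence
\begin{equation}\label{eq:rest}
E\Big\|\sum_{z\notin Z}M_zh^k_z\Big\|^2=O(\rho_n).
\end{equation}
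These bounds apply given that $Z$ is a copy of a pattern, as long as the pattern prescribes only labels and degrees.

\medskip
\emph{Case 1: either $\theta=1$ and $c>1$, or $\theta<1$ and $c\ge1/2$.}
Lemma \ref{lem:var} implies that $\kappa>0$ and $c_*>c_0$. Choose $c'\in(\max\{c,c_0\},c_*)$. Strict monotonicity gives $\Fh(c')>\Fo(c')$.

We define one hidden and one observable edge pattern from the optimizers at $c'$. If $\rho>0$, the four neighbor counts, excluding the edge itself, are the coordinates of $d\xi$ and $d\xi'$ rounded down. If $\rho=0$, the degrees are $\lceil ad\rceil$ and $\lceil bd\rceil$. In that case the hidden pattern has labels $1,1$, and the observable pattern has labels $1,0$ and $b=1$. By Equation \ref{eq:point}, the expected numbers of copies are at least $s^{\kappa(1-c/c')-o(1)}$ and $s^{1-c/c'-o(1)}$ respectively.

If $\theta=1$, both patterns occur whp by Lemma \ref{lem:count}B. By Lemma \ref{lem:local}B, their values of $d\,r_k$ tend to $\Fh(c')$ and $\Fo(c')$. Thus $\mathcal O$ fails whp.

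If $\theta<1$, condition on $(x,y)$ being a copy of one of the two patterns, and take $\eta<\min\{a,b,1/2\}$. The other neighbors of $x$ and of $y$ form two independent uniform sets of size $O(d)$. The graph on the remaining nodes is an independent $\mathcal G(n-2,p)$. By a union bound, the balls of radius 3 around $x$ and $y$ contain a low node with probability $O(d^3e^{-d/10})$, and a cycle with probability at most $d^{O(1)}/n$. So $x$ and $y$ are regular whp. Since $\rho_nd^2\to0$, Lemma \ref{lem:local}A and Equation \ref{eq:rest} show that whp
\[
\|M\T h^k-(M_xu_{d_x}-M_yu_{d_y})\|=O(1/d).
\]
By Lemma \ref{lem:count}B, whp some copy of each pattern satisfies this estimate. Again $\mathcal O$ fails whp.

\medskip
\emph{Case 2: $\theta<1$ and $c<1/2$.}
Use the pattern $z-x-y$ with labels $1,0,0$ and degrees $d_z=1$, $d_x=2$, $d_y\le2d$. Its expected number of copies is at least $s^{1-2c-o(1)}$. For the hidden edge $k=\{x,y\}$, all components of $h=h^k$ lie in $[-1,1]$, and
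\[
h_x'=h_z+h_y-2h_x,\qquad h_z'=h_x-h_z,\qquad h_x(0)=1,\quad h_z(0)=0 .
\]
Thus $h_x\ge1-4t$ and $h_z\le2t$, which give $h_z\ge t-3t^2$. So $\|h_z\|$ exceeds a positive absolute constant. By Equation \ref{eq:rest}, $\sqrt{r_k}\ge\|h_z\|-o(1)$ with conditional probability tending to one. Lemma \ref{lem:count}B and Equation \ref{eq:typical} show that $\mathcal O$ fails whp.

\medskip
\emph{Case 3: $\theta=1$ and $c\le1$.}
Fix $T\ge40$. Use the edge pattern $k=\{x,y\}$ with labels $1,1$ and degrees $d_x=\lceil d/(20T)\rceil$ and $d_y=\lceil d\rceil$. Its expected number of copies is at least $s^{1-c\psi(1/(20T))-o(1)}$, and this exponent has a positive limit.

The matrix $K_t=e^{-tH}$ is doubly stochastic. For $t\in J=[T/d,2T/d]$ and large $n$,
\[
(K_tM)_x\ge K_t(x,x)\ge e^{-d_xt}\ge0.9 .
\]
The operator norm of $HK_t$ is at most $1/t$, so for every node $z$,
\[
d_yK_t(y,z)=\sum_{w\sim y}K_t(w,z)+(HK_t)(y,z)\le1+1/t .
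\]
Hence, on $J$ and for large $n$, we have $K_t(y,z)\le2/T$ and $\sum_zK_t(y,z)^2\le2/T$. Put $Q(t)=\sum_{z\ne x,y}(M_z-\rho')K_t(y,z)$, where now $\rho'\le1/2$. On $J$,
\[
M\T h^k=(K_tM)_x-(K_tM)_y\ge0.9-\frac4T-\frac12-Q\ge0.3-Q .
\]
Equation \ref{eq:sample} gives $E\int_JQ^2\,dt\le2/d$. By Markov's inequality, $d\int_JQ^2\,dt\le T/100$ with conditional probability at least $1-200/T$. In that event $\sqrt{d\,r_k}\ge0.2\sqrt T>1$. Lemma \ref{lem:count}B and Equation \ref{eq:typical} give $\limsup P(\mathcal O)\le400/T$. Letting $T\to\infty$ completes the proof. \done

\section{Discussion}\label{sec:discussion}

The separation between observable and hidden edges found in \cite{ST} does not depend on the Laplacian eigenvectors resembling those of a Gaussian matrix. It follows from invariance under relabeling, together with concentration of the eigenvalues around their mean.

\medskip\noindent{\bf Accuracy and optimality}\\
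These two properties require different densities. Suppose that $s/n\to\rho\in(0,1)$ in $\mathcal G(n,p)$. Summing Equation \ref{eq:binary} shows that hidden edges carry a fraction $(1+o(1))(1-p)/(2np)$ of the expected total importance as soon as $np\to\infty$. Exact optimality is decided by a few nodes with unusual neighborhoods, and it requires $np$ to be at least of order $\log n$. Below the threshold, some hidden edge outranks an observable one even though all rates are equal. This complements the study of separated time scales in \cite{SGT}.

\medskip\noindent{\bf Other ensembles}\\
Theorem \ref{thm:main}A does not require independent weights. It applies, for example, to any fixed regular unweighted graph whose nodes are labeled uniformly at random. There Equation \ref{eq:frob} below gives $\varepsilon\le1/d$, with no assumption of expansion.

\medskip\noindent{\bf Limitations}\\
Our proofs use symmetric, time independent rates and a measurement chosen independently of the graph. They do not cover the Hodgkin--Huxley channels, whose rates are not symmetric. Theorem \ref{thm:threshold} leaves open the critical case $d/\log s\to c_*$, and we have no closed form for $c_*$ in general when $\theta>1/2$.

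\appendix
\section{Proofs and Calculations}\label{app}

\subsection{Proof of Lemma \ref{lem:sum}}

The value of $F$ at zero is irrelevant, and the left side of part A equals $\operatorname{tr}(HF(H))$. The choice $F(\lambda)=1/\lambda$ gives Foster's theorem. Part B follows by integrating
\[
\frac{d}{dt}|e^{-tH}m|^2=-2\sum_{k\in\mathcal E}a_k(M\T h^k(t))^2 .
\]
For part C, we have $\one\T h^k=\one\T\zeta_k=0$ and $\|h^k\|^2=\int_0^\infty\zeta_k\T e^{-2tH}\zeta_k\,dt=\Omega_k/2$. Rayleigh monotonicity gives $\Omega_k\le1/a_k$. \done

\subsection{Proof of Lemma \ref{lem:sym}}

\emph{Part A.} Take expectations in Lemma \ref{lem:sum}A. All $\binom n2$ pairs contribute equally, and $\binom n2\mu=(n-1)d/2$.

\emph{Part B.} Since $\one\T g=0$, we may subtract from $M$ its average over the $n-2$ nodes other than $x,y$. Then $|M_x|,|M_y|\le1$, and the remaining entries form a vector $b$ with zero sum and $|b|^2\le(n-2)/4$. Permuting those entries does not change $E^*\|M\T g\|^2$. When we average over the permutations the cross term vanishes, and Equation \ref{eq:perm} bounds the average by
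\[
\|M_xg_x+M_yg_y\|^2+\frac{n-2}{4(n-3)}\sum_{z\ne x,y}\|g_z\|^2\le2\|g\|^2 .
\]

\emph{Part C.} The matrix $E[H]$ vanishes on $\one$ and acts as multiplication by $d$ on $\one^\perp$. So $H-E[H]$ has eigenvalues $0,\lambda_2-d,\dots,\lambda_n-d$. Summing the squares of its entries gives
\begin{equation}\label{eq:frob}
\langle(\ell-1)^2\rangle=\frac{n\operatorname{Var}(d_x)+n(n-1)\operatorname{Var}(a_k)}{(n-1)d^2}.
\end{equation}
For independent weights this equals $2nv/d^2=2\delta$.

For the fourth moment, expand the trace of the fourth power of $\sum_j(a_j-\mu)\zeta_j\zeta_j\T$. A term has nonzero expectation only if it uses one pair four times, or two intersecting pairs twice each. With $\mu_4=E(a_k-\mu)^4$, the expected trace is therefore $O(n^2\mu_4+n^3v^2)$. Under the hypotheses of Theorem \ref{thm:main}B we have $\mu_4=O(v)$ and $v=O(\mu)$, so that $\delta=O(1/d)$. Hence $\langle(\ell-1)^4\rangle=O(\delta/d^2+\delta^2)=O(\delta/d)$. \done

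\subsection{Proof of Lemma \ref{lem:var}}

The feasible sets in Equations \ref{eq:F0} and \ref{eq:F1} are compact, and they shrink as $c$ increases. Convexity gives $I(\xi)\ge\psi(\alpha+\beta)$. Since $\psi(0)=1>\kappa/c$, the decay rates $a$, $b$ and $\alpha+\beta$ are bounded away from zero in the definition of $\Fh$, and also in that of $\Fo$ when $\rho>0$. All the extrema are thus attained. Moreover $\Fh$ is nonincreasing, $\Fo$ is nondecreasing, and their limits at infinity are $0$ and $1/2$. In particular $c_*<\infty$.

If $\kappa=0$, then $\Fh=0$ and $c_*=1/2$. The inequality $c_*>\kappa$ is trivial for $\kappa<1/2$. For $\kappa\ge1/2$, any fixed $a\in(0,1)$ becomes feasible as $c\downarrow\kappa$. Here we take $b=1$ if $\rho=0$, and $\xi=a\xi'$ with $\xi'=(\rho,1-\rho)$ if $\rho>0$. This gives $\Fh(c)\ge(1-\rho)^2\|u_a-u_1\|^2$, which is unbounded as $a\to0$. Since $\Fo\le1/2$, we conclude that $c_*>\kappa$.

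It remains to prove strict monotonicity. If $\rho=0$, then $\Fo$ is strictly increasing. If $\rho>0$, we show that $\Fh$ is strictly decreasing. When $c$ decreases, a relative neighborhood in $[0,\infty)^4$ of any maximizer becomes feasible. So it suffices to show that no feasible point is a local maximum of the objective on $[0,\infty)^4$.

Put $a=\alpha+\beta$. Let $(\omega,\bar\omega)=(\alpha,\rho)$ if $i=0$, and $(\omega,\bar\omega)=(\beta,1-\rho)$ if $i=1$. Define $a',\omega'$ from $\xi'$ in the same way. Since $u_a=u_1+(1-a)u_a*u_1$, the objective equals
\[
\|(\omega-\bar\omega)\,u_a*u_1-(\omega'-\bar\omega)\,u_{a'}*u_1\|^2 .
\]
If $0<\omega<a$, this is strictly convex in $\omega$ at fixed $a$, so the point is not a local maximum. The same applies if $0<\omega'<a'$. If $\omega=0$ and $\omega'=a'$, or the reverse, then $I(\xi)+I(\xi')\ge\bar\omega+(1-\bar\omega)=1$, which is infeasible.

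There remain the cases $(\omega,\omega')=(0,0)$ and $(\omega,\omega')=(a,a')$. The function inside the norm then has Laplace transform
\[
\frac{(a-a')\,\bar\omega}{(z+a)(z+a')(z+1)}
\qquad\text{or}\qquad
\frac{(a-a')(z+\bar\omega)}{(z+a)(z+a')(z+1)},
\]
respectively. Decreasing the smaller of $a,a'$ strictly increases its modulus on the imaginary axis. By Plancherel's theorem, this increases the objective. \done

\subsection{Proof of Lemma \ref{lem:local}}

\subsubsection{Proof of Part A}

Write $h=h^k$, $\zeta=\zeta_k$ and $\tilde h_z=h_z-\zeta(z)u_{d_z}$. The claim is trivial if $z$ is isolated. Otherwise the equation $h'=-Hh$ gives $\tilde h_z=u_{d_z}*\sum_{w\sim z}h_w$. Let $\Pi(z,w)=a_{zw}/d_z$. Young's inequality, $\|u_a*f\|\le\|f\|/a$, yields
\begin{align}
\|\tilde h_z\|&\le\sum_w\Pi(z,w)\|h_w\|,\label{eq:step1}\\
\|\tilde h_z\|&\le\sum_{w\sim z}\frac{|\zeta(w)|}{\max\{d_z,d_w\}}+\sum_w\Pi(z,w)\|\tilde h_w\|.\label{eq:step2}
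\end{align}
If there is at most one low node among $z$ and its neighbors, the first sum in Equation \ref{eq:step2} is at most $2/(\eta d)$.

Suppose first that $z$ is not low, and that its ball of radius 2 is a tree with at most one low node. Then
\[
\Pi^2(z,z)=\frac1{d_z}\sum_{w\sim z}\frac1{d_w}\le\frac2{\eta d},\qquad
\sum_{z'\ne z}\Pi^2(z,z')^2=\sum_{w\sim z}\frac{d_w-1}{d_z^2d_w^2}\le\frac2{(\eta d)^2}.
\]
Insert Equation \ref{eq:step1} into the last sum of Equation \ref{eq:step2}, and use the Cauchy--Schwarz inequality with Lemma \ref{lem:sum}C. This gives $\|\tilde h_z\|\le(2+\sqrt3)/(\eta d)\le4/(\eta d)$.

If $z$ is regular and low, all its neighbors are of the kind just treated. Equation \ref{eq:step2} then gives the bound $6/(\eta d)$. \done

\subsubsection{Proof of Part B}

We use two inequalities of Pinelis \cite[Theorems 3.5 and 3.4]{Pin}. For independent, centered random elements $Y_z$ of a separable Hilbert space,
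\begin{align}
P\Big(\Big\|\sum Y_z\Big\|\ge t\Big)&\le2\exp\Big(-\frac{t^2}{2\sum b_z^2}\Big)
&&\text{if }\|Y_z\|\le b_z,\label{eq:hoeff}\\
P\Big(\Big\|\sum Y_z\Big\|\ge t\Big)&\le2\Big(\frac{eV}{tb}\Big)^{t/b}
&&\text{if }\|Y_z\|\le b\text{ and }\sum E\|Y_z\|^2\le V.\label{eq:benn}
\end{align}
We apply them with the graph fixed and $Y_z=(M_z-\rho_n)f_z$, where the $f_z$ depend only on the graph. The labels are first taken to be independent Bernoulli($\rho_n$) variables. Their sum has mode $s$, so passing to a uniform set of size $s$ multiplies the bounds by at most $n+1$.

If $\theta=1$, the hypothesis gives $d\ge(1+\gamma)\log n$ for some fixed $\gamma>0$ and large $n$. After passing to subsequences, it therefore suffices to treat the following two cases.

\medskip
\emph{Case 1: $\theta<1$ and $d\le2\log n$.}
Choose $\eta$ so small that $2\psi(\eta)\liminf d/\log s>1$. If $z$ is not regular, it lies in a connected subgraph on at most seven nodes of one of two types. Either the subgraph has exactly one cycle, or it is a tree in which two nodes each have fewer than $\eta d$ neighbors outside the tree. By Chernoff's bound, the expected number of nodes of $S$ that are not regular is
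\[
O\big(sd^7/n+sd^6e^{-2d(\psi(\eta)-o(1))}\big)=o(1).
\]

Let $b=6/(\eta d)$. For an edge $k=\{x,y\}$, put $f_z=\tilde h_z$ if $\|\tilde h_z\|\le b$, and $f_z=0$ otherwise. When all nodes of $S$ are regular, part A gives
\[
M\T h^k-(M_xu_{d_x}-M_yu_{d_y})=\sum_zM_zf_z=\sum_zm_zf_z+\rho_n\sum_zf_z .
\]
By Lemma \ref{lem:sum}C, $\sum_z\|\tilde h_z\|^2\le3$ and $\|\sum_z\tilde h_z\|=\|u_{d_x}-u_{d_y}\|\le1$. Thus $\|\sum_zf_z\|\le1+3/b$, and the last term above has norm $O(\rho_nd)=o(1/d)$. Equation \ref{eq:benn} gives
\[
P\Big(\Big\|\sum_zm_zf_z\Big\|\ge jb\Big)\le2(n+1)\Big(\frac{3e\rho_n}{jb^2}\Big)^j .
\]
Since $\rho_n/b^2=n^{\theta-1+o(1)}$, this is $o(n^{-2})$ for a large constant $j$. A union bound shows that whp the error has norm $O(1/d)$ for all edges. Rescaling time by $d$ proves the claim.

\medskip
\emph{Case 2: $d\ge(1+\gamma)\log n$.}
Put $\bar A=A-p\one\one\T$. There are constants $\eta,C>0$ such that whp
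\begin{equation}\label{eq:good}
2\eta d\le d_x\le Cd\ \text{ for all }x,\qquad
|\bar A|_{\rm op}\le C\sqrt d,\qquad
\max_x\sum_z\bar A_{xz}^2(d_z-d)^2=o(d^3).
\end{equation}
The first assertion follows from Chernoff's bound. The second follows from the theorem that $|A-E[A]|_{\rm op}=O(\sqrt{np})$ whp when $np\ge\log n$; see \cite[Theorem 5.2]{LR}, which builds on \cite{FO}.

For the third, use $\bar A_{xz}^2\le a_{xz}+p^2$. The expectation of $p^2\sum_z(d_z-d)^2$ is $O(d^3/n)$. Next fix $\tau\in(0,1)$ and an integer $j>10/\tau^2$. For large $n$, the probability that some node has $j$ neighbors with $|d_z-d|>\tau d$ is at most $nd^j(2e^{-\tau^2d/10})^j=o(1)$. Indeed, the numbers of edges from those $j$ neighbors to the other $n-j-1$ nodes are independent, and each must deviate from its mean by at least $\tau d/2$. So whp $\sum_{z\sim x}(d_z-d)^2\le C\tau^2d^3+O(jd^2)$ for all $x$. As $\tau$ is arbitrary, Equation \ref{eq:good} follows.

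Fix a graph satisfying Equation \ref{eq:good}, and put $\Phi(t)=e^{-t(D-\bar A)}$ and $\Phi_0(t)=e^{-tD}$. Since $e^{-tH}m\perp\one$ for all $t$, we have $e^{-tH}m=\Phi(t)m$ and $\bar Am=Am$. Applying Duhamel's formula twice gives
\[
\Phi=\Phi_0+\Phi_0*\bar A\Phi_0+\Psi,\qquad \Psi=\Phi_0*\bar A\Phi_0*\bar A\Phi .
\]
Using $u_{d_z}-u_d=(d-d_z)u_{d_z}*u_d$, we obtain
\begin{equation}\label{eq:duhamel}
(e^{-tH}m)_x=m_xu_{d_x}+(Am)_x\,u_{d_x}*u_d+\sum_zm_zf_z,
\end{equation}
where
\[
f_z=\bar A_{xz}(d-d_z)\,u_{d_x}*u_{d_z}*u_d+\Psi_{xz}.
\]
The triple convolution has norm $O(d^{-5/2})$. For large $n$ the eigenvalues of $D$ and $D-\bar A$ are at least $\eta d$. Hence $|\Psi(t)|_{\rm op}\le C^2d\,t^2e^{-\eta dt}$, and $\sum_z\|\Psi_{xz}\|^2=O(d^{-3})$. Equation \ref{eq:good} now gives $\sum_z\|f_z\|^2=o(d^{-2})$, uniformly in $x$. By Equation \ref{eq:hoeff} and $d\ge\log n$, for each fixed $\tau>0$,
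\[
P\Big(\Big\|\sum_zm_zf_z\Big\|\ge\tau d^{-1/2}\Big)=o(1/n).
\]
So whp the last term of Equation \ref{eq:duhamel} has norm $o(d^{-1/2})$ for all $x$.

Finally, $M\T h^k=(e^{-tH}m)_x-(e^{-tH}m)_y$, with $m_x=M_x-\rho_n$ and $(Am)_x=d((1-\rho_n)\alpha_x-\rho_n\beta_x)$. Rescaling time by $d$ proves the claim for $\rho>0$. If $\rho=0$, then $P(\alpha_x\ge\tau)\le(e\rho_n/\tau)^{\tau d}=o(1/n)$ for each $\tau>0$. Thus whp $\max_x|(Am)_x|=o(d)$, and the middle term of Equation \ref{eq:duhamel} also has norm $o(d^{-1/2})$. \done

\subsection{Proof of Lemma \ref{lem:count}}

\emph{Part A.} Given that $\{x,y\}$ is an edge, the neighbor counts of $x$ and $y$ inside and outside $S$ are independent binomial variables, apart from the edge itself. For every $p$, a binomial moment generating function is bounded by that of the Poisson law with the same mean. When $\rho>0$, the Cram\'er--Chernoff upper bound therefore gives, for fixed $t>0$,
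\[
P\big(I(\xi_x)+I(\xi_y)\ge t\ \big|\ \{x,y\}\in\mathcal E\big)\le e^{-d(t-o(1))}.
\]
The same bound holds for $\psi(d_x/d)+\psi(d_y/d)$ and, without conditioning, for $\psi(d_x/d)$, whatever the value of $\rho$. The expected number of edges is at most $nd$, which is $O(sd)$ if $\rho>0$. There are $s$ nodes in $S$, and the expected number of edges within $S$ is at most $s^2d/n\le s^{\kappa+o(1)}d$. In each of the three assertions, the expected number of violations thus tends to zero.

\emph{Part B.} Fix $S$, and let $N$ be the number of copies. All nodes of a copy have degree $O(d)$. So each copy meets, or is joined by an edge to, at most $d^{O(1)}$ copies. Such pairs contribute at most $d^{O(1)}E[N]$ to $E[N^2]$.

For two disjoint tuples, the event that no edge joins them has probability at least $(1-p)^9$. Given that event, the events that they are copies are independent. These pairs therefore contribute at most $(1-p)^{-9}E[N]^2$. Since $p\to0$ and $d^{O(1)}=o(s^\gamma)$, Chebyshev's inequality shows that $N>E[N]/2$ whp.

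The expected number of copies without the property is at most $\tau E[N]$. By Markov's inequality, this number reaches $E[N]/2$ with probability at most $2\tau$. \done

\end{document}
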